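# How much entanglement does optimal state tomography need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample-optimal tomography requires measurements that are entangled across copies of the unknown state. A line of work begun by Chen, Li and Liu quantifies this requirement by the number $t$ of copies measured at once. We ask how much entanglement is needed in total, when the copies stay in separate laboratories that share one entangled state and communicate classically.

Suppose that $n$ copies of a $d$-dimensional state are divided among laboratories that hold $t$ copies each and share $E$ cat (GHZ) states. We show that for all $d,n,t,E$, the optimal trace norm error is

$$\Theta\left(\min\Big\{1,\frac{d}{\sqrt n}\Big\}+2^{-E/(d^2-1)}\min\Big\{1,\sqrt{\frac{d^3}{n\sqrt t}}\Big\}\right),$$

and that no other shared state of logarithmic robustness $E$ does better. In particular, $\frac12d^2\log_2d+O(d^2)$ cat states give the fully entangled rate at every accuracy $\epsilon$, with one copy per laboratory. If we instead add up the entanglement entropies of all the laboratories, the cost of this rate grows as $\log(1/\epsilon)$, whereas the cost of teleporting the copies grows as $1/\epsilon^2$.

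The algorithm uses entanglement to measure the state only modulo a lattice, and removes the ambiguity with a crude estimate. The lower bound rests on a new strong converse for $t$-entangled measurements.

## 1 Introduction

In state tomography we receive $n$ copies of a $d$-dimensional mixed state $\rho$ and must estimate it to trace norm error $\epsilon$. It is the standard example of a learning task in which entanglement saves samples. A joint measurement needs $\Theta(d^2/\epsilon^2)$ copies [HHJ+17, OW16], while measuring the copies one by one needs $\Theta(d^3/\epsilon^2)$ [KRT17, CHL+23].

Chen, Li and Liu [CLL24] opened up the range in between by allowing measurements of $t$ copies at a time. They found the rate $\widetilde\Theta(d^3/(\sqrt t\epsilon^2))$ when $\epsilon$ is small in terms of $t$. This rate is now known to hold, without logarithms, for all $t\le d^2$ [PSW25, KLMR26, NZ26].

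The parameter $t$ says how many copies one measurement touches. It does not say how much entanglement the experiment uses up. Suppose each copy is made in a different laboratory. Teleporting the copies into batches costs $\Theta(n\log d)$ Bell pairs for every $t\ge2$, and this grows as $1/\epsilon^2$. Yet the saving in copies is at most a factor of order $d$, whatever the accuracy. We therefore ask:

> *How much entanglement must separate laboratories share, over the whole experiment, to learn a state from a given number of copies?*

**Our results.** There are $m$ labs with $t$ copies each, so $n=mt$. They share a resource state $\omega$ that does not depend on $\rho$, and they use local operations and classical communication (LOCC). We measure $\omega$ by its logarithmic robustness, also called its max-relative entropy of entanglement [Dat09]:

$$E_{\max}(\omega)=\inf\{E:\ \omega\preceq2^E\sigma\text{ for some fully separable state }\sigma\}.$$

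A *cat state* is $(|0\rangle^{\otimes m}+|1\rangle^{\otimes m})/\sqrt2$. Any collection of $E$ cat states or Bell pairs has $E_{\max}\le E$, as one sees by taking $\sigma$ to be its dephased version. The protocols of [CLL24] have $E=0$. Throughout, we write

$$N=d^2-1,\qquad \epsilon_{\rm joint}=\min\Big\{1,\frac d{\sqrt n}\Big\},\qquad \epsilon_t=\min\Big\{1,\sqrt{\frac{d^3}{n\sqrt t}}\Big\}.$$

**Theorem 1.1** (upper bound, see Theorem 5.4). *With $E$ cat states, an LOCC protocol learns $\rho$ to error $O(\epsilon_{\rm joint}+2^{-E/N}\epsilon_t)$.*

**Theorem 1.2** (lower bound, see Theorem 7.2). *Every LOCC protocol whose resource has $E_{\max}\le E$ has worst-case error $\Omega(\epsilon_{\rm joint}+2^{-E/N}\epsilon_t)$.*

Thus every $d^2-1$ cat states buy one more bit of precision, until the fully entangled rate is reached. For $t\le d^2$ and $\epsilon\le c/\sqrt d$, the copy complexity is

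$$n=\Theta\left(\frac{d^2}{\epsilon^2}+4^{-E/(d^2-1)}\,\frac{d^3}{\sqrt t\,\epsilon^2}\right).$$

We note two consequences. First, with one copy per lab, the entanglement needed for $n=O(d^2/\epsilon^2)$ is

$$E=(d^2-1)\log_2\min\{\sqrt d,\,1/\epsilon\}\pm O(d^2).$$

It stops growing once $\epsilon<1/\sqrt d$. Second, the lower bound is new even for $E=0$. We show that $t$-entangled measurements reach error $\epsilon$ with worst-case probability at most $(C\epsilon/\epsilon_t)^{d^2-1}$, for every $t$.

A cat state reaches every lab, and making one takes $m-1$ Bell pairs. It is therefore also natural to charge each lab for its own share. For a pure resource $\psi$, let $H(\psi)$ be the sum of the von Neumann entropies of the shares. Up to a factor of two, this is the amortized number of Bell pairs needed to distribute $\psi$ when it is prepared many times.

**Theorem 1.3** (see Theorems 8.1 and 8.2). *With one copy per lab, a resource with $H=O(d^4\log(1/\epsilon))$ achieves $n=O(d^2/\epsilon^2)$. For large $d$ and $\epsilon\le1/d$, this rate requires $H=\Omega(d^2\log(1/\epsilon))$.*

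So the entanglement entropy per copy can tend to zero with $\epsilon$. Theorem 1.3 is tight in $\epsilon$ but leaves a gap in $d$.

**Our techniques.** We couple all copies to one *pointer*, whose position $\Theta$ controls a rotation $e^{\mathrm i\Theta}$ of each copy. The pointer's momentum is then a sample-optimal estimate of $\rho$. Each lab needs only a coherent copy of $\Theta$, which cat states provide. Restricting $\Theta$ to a lattice makes the pointer small, at the price of learning the momentum only modulo the dual lattice.

For the lower bound, removing the resource decreases the success probability by a factor of at most $2^E$. The work is to bound success probabilities with the exact exponent $d^2-1$. We show that the log-likelihood of every outcome is nearly subharmonic on the cone of positive matrices, and deduce a mean value inequality.

### 1.1 Related work

The closest results concern the case $E=0$. Pelecanos, Spilecki and Wright [PSW25] proved the upper bound for all $t$, and we use their algorithm for the crude estimate. Keskin, Luo, Majid and Radzihovsky [KLMR26] and Nayak and Zhou [NZ26] proved the matching lower bound, the latter for every rank. Both bound the average Fisher information of a sequential protocol, and both state their results for constant success probability. We need to rule out success probabilities as small as $d^{-\Theta(d^2)}$. Like [KLMR26], we use the bound of [CLL24] on the unfolded matrix $G_1$. Comparing a likelihood with its average over nearby states is the strategy of [CHL+23, CLL24].

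The entanglement cost of implementing a given bipartite measurement was studied in [BBKW09]. Robustness was used to bound LOCC state discrimination in [HMM+06]. Distributed controlled gates go back to [EJPP00], and weak nonlocal gates are known to need little entanglement [CDKL01]. We know of no earlier tradeoff between the total entanglement shared across copies and the copy complexity of tomography.

Reading several noncommuting observables from pointers is a classical idea [AK65]. It has been applied to ensembles [Pou05] and to shadow tomography [Sin25]. Other sample-optimal algorithms that avoid representation theory appear in [LT26, NZ26], and [NZ26] uses a prior similar to our pointer state. Our lattice step combines the Zak transform [Zak67] with lattice binning against side information [ZSE02]. The proof of Lemma 6.3 adapts the change of measure method for Harnack inequalities [ATW06].

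### 1.2 Discussion and open problems

**Entropy cost.** We do not know which power of $d$ is correct in Theorem 1.3.

**Rank-dependent rates.** For states of rank $r$, it is natural to expect $2dr-r^2-1$ in place of $d^2-1$. Our pointer has an overhead of $O(d^2)$ qubits, which is too large to show this.

**Running time.** Our lattice is random, and we make no claim that it can be decoded efficiently.

## 2 Technical overview

### 2.1 Basic setup

We assume $d\ge2$. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_F$ for the operator, trace and Frobenius norms.

Let $\mathbb H$ be the $N$-dimensional real space of traceless Hermitian matrices, with $\langle A,B\rangle=\operatorname{tr}(AB)$. Fix an orthonormal basis $T_1,\dots,T_N$ of $\mathbb H$, and put $T_0=I/\sqrt d$. Let $B_1,B_\infty\subset\mathbb H$ be the unit balls of the trace and operator norms. On $n$ copies, $J(A)=\sum_jA^{(j)}$, where $A^{(j)}$ acts on copy $j$.

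A positive operator is *separable* if it is a weak limit of sums of tensor products of positive operators, with one factor per lab. A protocol is separable if the POVM element of every set of outputs is separable. LOCC protocols are separable, and merging several labs into one preserves separability. Our lower bounds hold for all separable protocols.

We allow estimates that are not states. Passing to the nearest state at most doubles the error and makes it at most $2$.

### 2.2 Learning algorithm

For small $\Theta$, the rotation $e^{\mathrm iJ(\Theta)}$ acts on $\rho^{\otimes n}$ roughly as the phase $e^{\mathrm in\operatorname{tr}(\Theta\rho)}$. This phase shifts the pointer's momentum by $n(\rho-I/d)$. We bound the error by following the flow of momentum while the interaction is switched on.

Suppose we already know $\rho$ to error $\gamma$ and want error $\epsilon$. Then about $(\gamma/\epsilon)^N$ values of the momentum remain to be distinguished. A suitable lattice gives a pointer of this dimension, up to a factor $C^N$, so $N\log_2(C\gamma/\epsilon)$ cat states suffice.

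### 2.3 Lower bound

Take a packing of about $(\epsilon_t/\epsilon)^N$ states near $I/d$. We bound the likelihood of each product outcome, at any state of the packing, by its average likelihood under one fixed random state. The loss depends only on the Schur subspaces containing the outcome. Summing over outcomes shows that the probabilities of identifying the states of the packing add up to at most $e^{O(d^2)}$.

## 3 Representation theory and geometry basics

### 3.1 Schur subspaces and the Schur–Weyl distribution

For a partition $\lambda\vdash t$ with at most $d$ rows, let $\Pi_\lambda$ project onto the $\lambda$-Schur subspace of $(\mathbb C^d)^{\otimes t}$. These projectors sum to the identity and commute with every $X^{\otimes t}$. The distribution $\mathrm{SW}^t(\sigma)$ gives $\lambda$ probability $\operatorname{tr}(\Pi_\lambda\sigma^{\otimes t})$. See [Wri16] for background.

For a unit vector $w\in(\mathbb C^d)^{\otimes t}$, the unfolded matrix $G_1(w)$ is the sum of its $t$ one-copy reduced states. Define

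$$\kappa(\lambda)=\sum_i(2i-1)\lambda_i.$$

**Fact 3.1.** *If $w$ is a unit vector in the $\lambda$-Schur subspace, then*

$$\|G_1(w)\|_F^2\le\sum_i\lambda_i^2,\qquad \sum_{j\ne l}\langle w|\mathrm{SWAP}_{jl}|w\rangle=\sum_i\lambda_i^2-\kappa(\lambda).$$

The inequality is [CLL24, Lemma 6.1]. The identity, whose sum is over ordered pairs, is Frobenius's formula for the sum of all transpositions.

**Fact 3.2** (RSK and Greene's theorem, see [Wri16]). *Draw a word of $t$ independent letters from the spectrum of $\sigma$. Define $\lambda$ by letting $\lambda_1+\dots+\lambda_k$ be the largest size of a union of $k$ weakly increasing subsequences. Then $\lambda\sim\mathrm{SW}^t(\sigma)$.*

The bound $\mathbb E\kappa\le2t^{3/2}$ appears in [CLL24]. We need an exponential moment.

**Lemma 3.3.** *For every state $\sigma$ and $0\le\tau\le1/d$,*

$$\mathbb E_{\lambda\sim\mathrm{SW}^t(\sigma)}\,e^{\tau\kappa(\lambda)/2}\le\exp\big(10\,\tau t\min\{\sqrt t,d\}\big).$$

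*Proof.* Since $\kappa\le2dt$, it suffices to prove the bound $\exp(10\tau t^{3/2})$. Let $k=\lceil e^2\sqrt t\rceil$. In the word of Fact 3.2, let $M$ be the largest number of disjoint strictly decreasing subsequences of length $k$.

A given set of $k$ positions is strictly decreasing with probability at most $1/k!$, and disjoint sets are independent. Hence, for every integer $y\ge0$,

$$\Pr[M\ge y]\le\left(\binom tk\frac1{k!}\right)^y\le\left(\frac{e^2t}{k^2}\right)^{ky}\le e^{-2ky}.$$

It follows that $\mathbb Ee^{kM}\le\sum_{y\ge0}e^{-ky}\le2$.

Delete $M$ such disjoint subsequences. What remains has no strictly decreasing subsequence of length $k$. Group its letters by the length of the longest strictly decreasing subsequence ending at them. This splits it into fewer than $k$ weakly increasing subsequences, so $\sum_{i>k}\lambda_i\le kM$.

The partition has at most $\ell=\min\{t,d\}$ rows, so $\kappa/2\le kt+\ell kM$. Since $\tau\ell\le1$, Jensen's inequality gives $\mathbb Ee^{\tau\kappa/2}\le e^{\tau kt}2^{\tau\ell}\le e^{10\tau t^{3/2}}$. ∎

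### 3.2 Additional facts

Let $\Gamma$ be a standard Gaussian in $\mathbb H$. The standard bound on the norm of a GUE matrix gives an absolute constant $C_0\ge1$ with $\mathbb E\|\Gamma\|\le C_0\sqrt d$.

**Claim 3.4.** *We have $\operatorname{vol}(B_1)\operatorname{vol}(B_\infty)\le(2\pi e/N)^N$ and $\operatorname{vol}(B_\infty)\ge(cd)^N\operatorname{vol}(B_1)$.*

*Proof.* By the Blaschke–Santaló inequality, the volumes of a symmetric convex body and its polar have product at most the squared volume of the Euclidean unit ball. This is at most $(2\pi e/N)^N$. The first bound follows because $B_\infty$ lies in the polar of $B_1$.

The set $2C_0\sqrt d\,B_\infty$ has Gaussian measure at least $1/2$, and the Gaussian density is at most $(2\pi)^{-N/2}\le1/2$. Hence $\operatorname{vol}(B_\infty)^2\ge(4C_0^2d)^{-N}$. Dividing this by the first bound gives the second. ∎

**Fact 3.5** (Siegel [Sie45]). *Draw $L$ from the unique $\mathrm{SL}_N(\mathbb R)$-invariant probability measure on lattices of covolume one, where $N\ge2$. The expected number of nonzero points of $L$ in a convex body is the volume of the body.*

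By uniqueness, the dual of $L$ has the same distribution as $L$.

## 4 Learning with a pointer

A pointer is a register with Hilbert space $L^2(\mathbb H)$. Measuring the *momentum* of a possibly vector-valued wavefunction $\Psi$ gives $P\in\mathbb H$ with density $\|\widehat\Psi(P)\|^2$, where

$$\widehat\Psi(P)=(2\pi)^{-N/2}\int e^{-\mathrm i\langle P,\Theta\rangle}\Psi(\Theta)\,d\Theta.$$

The following measurement includes independent, identically distributed noise terms $\xi_1,\dots,\xi_n\in\mathbb H$. We take them to be zero everywhere except in Section 8.

> **Algorithm 1: pointer measurement.**
>
> 1. Prepare the pointer with wavefunction $f$.
> 2. Controlled on its position $\Theta$, apply $e^{\mathrm i(\Theta+\xi_j)}$ to copy $j$, for each $j$.
> 3. Measure the momentum $P$ of the pointer.

For $0\le s\le1$, put

$$\rho_s=\mathbb E\big[e^{\mathrm is\xi_1}\rho\,e^{-\mathrm is\xi_1}\big],\qquad \mu_s=n\int_0^s(\rho_u-I/d)\,du.$$

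Without noise, $\mu_1=n(\rho-I/d)$.

**Theorem 4.1.** *There is an absolute constant $C_1$ with the following property. Let $\epsilon\ge d/\sqrt n$ and $\eta=d^2/(n\epsilon)$. There is a smooth real wavefunction $f$, supported in $\eta B_\infty$, such that for every $\rho$ and every noise distribution, Algorithm 1 satisfies*

$$\mathbb E\|P-\mu_1\|_1\le C_1n\epsilon.$$

### 4.1 Two estimates

We first choose the wavefunction.

**Lemma 4.2.** *For every $\eta>0$ there is a smooth real $f$, supported in $\eta B_\infty$, with $\int f^2=1$ and $\int\|P\|_1|\widehat f(P)|^2dP\le Cd^2/\eta$.*

*Proof.* Put $r=2C_0\sqrt d$. By scaling, it suffices to treat $\eta=3r$. Mollifying a piecewise linear function of $\|\Theta\|$ gives a smooth $\chi:\mathbb H\to[0,1]$ that equals $1$ on $rB_\infty$, vanishes outside $3rB_\infty$, and has $\|\nabla\chi\|_F\le1$.

Let $\varphi$ be the density of $\Gamma$, and let $f_0=\chi\sqrt\varphi$. Then $\int f_0^2\ge1/2$ and $\|\nabla f_0\|_{L^2}\le1+\sqrt N/2\le d$. Normalize $f_0$ to get $f$. Since $\|P\|_1\le\sqrt d\|P\|_F$, Plancherel's theorem bounds the required integral by $\sqrt d\,\|\nabla f\|_{L^2}\le\sqrt2d^{3/2}\le Cd^2/\eta$. ∎

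The next lemma controls a collective observable that is chosen after seeing a measurement outcome.

**Lemma 4.3.** *Let $\sigma$ be a state. Let $\zeta$ be a random state on $n$ copies whose mean is a mixture of states $\sigma'^{\otimes n}$ with $\|\sigma'-\sigma\|_1\le2\eta$. Then*

$$\mathbb E\sup_{W\in B_\infty}\big[\operatorname{tr}(\zeta J(W))-n\operatorname{tr}(\sigma W)\big]\le6d\sqrt n+4n\eta.$$

*Proof.* Write $\widetilde J(W)=J(W)-n\operatorname{tr}(\sigma W)I$. Let $\mathcal W$ be a $\frac12$-net of $B_\infty$ in operator norm, of size at most $5^N$. The supremum of a linear functional over $B_\infty$ is at most twice its maximum over $\mathcal W$.

For $W\in B_\infty$ and $\beta>0$, Hoeffding's lemma gives

$$\operatorname{tr}(\sigma'e^{\beta W})\le\exp\big(\beta\operatorname{tr}(\sigma W)+2\beta\eta+\beta^2/2\big).$$

Jensen's inequality then gives

$$\exp\Big(\beta\,\mathbb E\max_{W\in\mathcal W}\operatorname{tr}(\zeta\widetilde J(W))\Big)\le\sum_{W\in\mathcal W}\operatorname{tr}\big(\mathbb E[\zeta]\,e^{\beta\widetilde J(W)}\big)\le5^Ne^{2\beta n\eta+n\beta^2/2}.$$

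With $\beta=d/\sqrt n$, the expected maximum is at most $3d\sqrt n+2n\eta$. ∎

### 4.2 Proof of Theorem 4.1

Take $f$ from Lemma 4.2, and let $\phi$ be a purification of $\rho^{\otimes n}$. For fixed noise, put $\Xi=\sum_j\xi_j^{(j)}$ and

$$\Psi_s(\Theta)=f(\Theta)\,e^{\mathrm is(J(\Theta)+\Xi)}\phi.$$

The algorithm measures the momentum of $\Psi_1$. Each $\Psi_s$ is smooth with compact support, so $\widehat\Psi_s$ and its derivatives decay rapidly. The Fourier transform turns multiplication by $\langle T_a,\Theta\rangle$ into $\mathrm i\partial_a$, so

$$\partial_s\widehat\Psi_s=-\sum_{a=1}^NJ(T_a)\,\partial_a\widehat\Psi_s+\mathrm i\Xi\widehat\Psi_s.$$

Since $J(T_a)$ and $\Xi$ are Hermitian, we get the continuity equation

$$\partial_s\|\widehat\Psi_s\|^2=-\sum_{a=1}^N\partial_a\langle\widehat\Psi_s,J(T_a)\widehat\Psi_s\rangle.\tag{1}$$

Let $W_s(P)\in\mathbb H$ be the gradient of $P\mapsto\|P-\mu_s\|_1$, which exists almost everywhere. It satisfies $\langle W_s,X\rangle\le\|X\|_1$ for all $X\in\mathbb H$. Taking $X$ to be a difference of two rank-one projectors shows that its eigenvalues differ by at most $2$. As it is traceless, $W_s(P)\in2B_\infty$.

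Define $D(s)=\mathbb E_\xi\int\|P-\mu_s\|_1\|\widehat\Psi_s(P)\|^2dP$. By (1) and integration by parts,

$$D'(s)=\mathbb E_\xi\int\Big\langle\widehat\Psi_s(P),\big[J(W_s(P))-n\operatorname{tr}(\rho_sW_s(P))\big]\widehat\Psi_s(P)\Big\rangle\,dP.\tag{2}$$

For each fixed noise the integral in (2) has absolute value at most $4n$, which justifies differentiating under $\mathbb E_\xi$.

Now imagine measuring the momentum at time $s$. Let $\zeta$ be the state of the copies given the outcome $P$, with the noise unobserved. By Plancherel's theorem and independence of the noise terms,

$$\mathbb E\zeta=\int f(\Theta)^2\rho_{s,\Theta}^{\otimes n}\,d\Theta,\qquad \rho_{s,\Theta}=\mathbb E\big[e^{\mathrm is(\Theta+\xi_1)}\rho\,e^{-\mathrm is(\Theta+\xi_1)}\big].$$

On the support of $f$ we have $\|e^{\mathrm is(\Theta+\xi_1)}-e^{\mathrm is\xi_1}\|\le\eta$, and hence $\|\rho_{s,\Theta}-\rho_s\|_1\le2\eta$. The matrix $W_s(P)$ does not depend on the noise, so Lemma 4.3 bounds (2) by $12d\sqrt n+8n\eta$. Lemma 4.2 bounds $D(0)$. Therefore

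$$D(1)\le Cd^2/\eta+12d\sqrt n+8n\eta.$$

Each of $d^2/\eta$, $d\sqrt n$ and $n\eta=d^2/\epsilon$ is at most $n\epsilon$. ∎

## 5 Reducing to few cat states via lattices

### 5.1 Construction of the finite pointer

For a lattice $L\subset\mathbb H$, let $\Lambda=\{k\in\mathbb H:\langle k,\ell\rangle\in2\pi\mathbb Z\text{ for all }\ell\in L\}$. We want $L$ to be sparse so that we can decode, and $\Lambda$ to be sparse so that the pointer is small.

**Lemma 5.1.** *For all $R,\eta>0$ there is a lattice $L$ such that $L\cap2RB_1=\{0\}$ and every translate of $\Lambda$ has at most $1+9(4eR\eta/N)^N$ points in $\eta B_\infty$.*

*Proof.* Rescale the random lattice of Fact 3.5 to covolume $V=3\operatorname{vol}(2RB_1)$. The first property fails with probability at most $1/3$.

The lattice $\Lambda$ has covolume $(2\pi)^N/V$. By Claim 3.4, its expected number of nonzero points in $2\eta B_\infty$ is

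$$(2\pi)^{-N}V\operatorname{vol}(2\eta B_\infty)\le3(4eR\eta/N)^N.$$

The number exceeds three times this bound with probability at most $1/3$. Choose $L$ for which neither failure occurs. The points of a translate of $\Lambda$ in $\eta B_\infty$ inject into $\Lambda\cap2\eta B_\infty$ by subtracting any one of them. ∎

The next algorithm refines a crude estimate. Its $n$ copies may be divided among the labs in any way.

> **Algorithm 2: refinement.** The input is a state $\widetilde\rho$ and parameters $d/\sqrt n\le\epsilon\le\gamma$. Take $\eta,f$ from Theorem 4.1, set $R=(20C_1+1)n\gamma$, and take $L$ from Lemma 5.1.
>
> 1. Lab 1 draws $x$ from a fundamental domain of $\Lambda$, with density $w(x)=\sum_{k\in\Lambda}f(x+k)^2$, and announces it. Let $\mathcal K=\{k\in\Lambda:f(x+k)\ne0\}$.
> 2. The labs prepare $w(x)^{-1/2}\sum_{k\in\mathcal K}f(x+k)|k\rangle^{\otimes m}$.
> 3. Controlled on its label $k$, each lab applies $e^{\mathrm i(x+k)}$ to each of its copies. All labs except lab 1 then erase their labels coherently.
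> 4. Lab 1 measures its label with the POVM $|e_Q\rangle\langle e_Q|\,dQ$. Here $|e_Q\rangle=\sum_{k\in\mathcal K}e^{\mathrm i\langle Q,k\rangle}|k\rangle$, and $dQ$ is the uniform probability measure on $\mathbb H/L$.
> 5. Find the representative $P'$ of $Q$ with $\|P'-n(\widetilde\rho-I/d)\|_1\le R$, and output $I/d+P'/n$. If there is none, output $\widetilde\rho$.

**Lemma 5.2.** *There is an absolute constant $C_2$ such that Algorithm 2 can be run by LOCC with $E$ cat states whenever $2^E\ge(C_2\gamma/\epsilon)^N$. If $\|\widetilde\rho-\rho\|_1\le\gamma$, its error is at most $20C_1\epsilon$ with probability at least $0.95$.*

*Proof.* Since $R\eta/N\le C\gamma/\epsilon$, Lemma 5.1 gives $|\mathcal K|\le(C_2\gamma/\epsilon)^N$. We can therefore encode the labels as $E$-bit strings.

The labs share $2^{-E/2}\sum_y|y\rangle^{\otimes m}$. For step 2, lab 1 prepares the superposition over $k$ locally, adds $k$ bitwise to its share, measures the share, and announces $k\oplus y$. The other labs add this string to their shares. To erase their labels, they measure them in the Hadamard basis and send the results to lab 1, which undoes the resulting signs.

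We next show that $Q$ is distributed as $P\bmod L$, where $P$ is the outcome of Algorithm 1 without noise. Let $\Psi=\Psi_1$ be as in Section 4.2. After step 3, the state is $w(x)^{-1/2}\sum_k|k\rangle\otimes\Psi(x+k)$. So $Q$ has density

$$\int_{\mathbb H/\Lambda}\Big\|\sum_{k\in\Lambda}e^{-\mathrm i\langle Q,k\rangle}\Psi(x+k)\Big\|^2dx.$$

For $k_0\in\Lambda$, orthogonality of characters and Plancherel's theorem give

$$\mathbb Ee^{\mathrm i\langle Q,k_0\rangle}=\int_{\mathbb H}\langle\Psi(\Theta),\Psi(\Theta+k_0)\rangle\,d\Theta=\mathbb Ee^{\mathrm i\langle P,k_0\rangle}.$$

These Fourier coefficients determine a distribution on $\mathbb H/L$, so we may couple the two outcomes with $Q=P\bmod L$.

By Theorem 4.1 and Markov's inequality, $\|P-n(\rho-I/d)\|_1\le20C_1n\epsilon$ with probability at least $0.95$. On this event $P$ satisfies the condition in step 5. No other representative does, because $L\cap2RB_1=\{0\}$. Hence $P'=P$. ∎

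### 5.2 Full algorithm

**Fact 5.3** ([PSW25]). *For every $t$, measurements of $t$ copies at a time learn $\rho$ to error $\gamma$, with probability $0.99$, from $O(d^3/(\sqrt t\gamma^2)+d^2/\gamma^2)$ copies, rounded up to a multiple of $t$.*

**Theorem 5.4.** *For all integers $m,t\ge1$ and $E\ge0$, there is an LOCC protocol with $E$ cat states whose output satisfies, for every $\rho$ and with probability at least $0.9$,*

$$\|\widehat\rho-\rho\|_1\le C\big(\epsilon_{\rm joint}+2^{-E/N}\epsilon_t\big).$$

*Proof.* If $m=1$, run Algorithm 1 locally with $\epsilon=d/\sqrt n$ and use the estimate $I/d+P/n$.

Otherwise split the labs into two groups, each holding at least $n/3$ copies. By Fact 5.3, with probability $0.99$ the first group finds a state $\widetilde\rho$ with error at most $\gamma=C(\epsilon_t+\epsilon_{\rm joint})$. Let $n'$ be the number of copies in the second group, and put

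$$\epsilon=\max\{d/\sqrt{n'},\ C_22^{-E/N}\gamma\}.$$

If $\epsilon\ge\gamma$, keep $\widetilde\rho$. If not, apply Lemma 5.2 to those $n'$ copies. Either way the error is $O(\epsilon)$ with probability at least $0.94$.

In all cases we finish by passing to the nearest state. This caps the error at $2$ and gives the stated bound. ∎

## 6 Lower bound machinery

For a smooth function $F$ on positive definite matrices, define

$$\mathcal LF(X)=\frac12\sum_{a=0}^N\frac{d^2}{du^2}\Big|_{u=0}F\big(X^{1/2}(I+uT_a)X^{1/2}\big).$$

We will use the identities $\sum_{a=0}^NT_a\otimes T_a=\mathrm{SWAP}$ and $\sum_{a=0}^NT_aMT_a=\operatorname{tr}(M)I$.

The first lemma takes the place of the linearization in [CLL24]. It holds at every $X$ and has no remainder term.

**Lemma 6.1.** *Let $v\ne0$ lie in the $\lambda$-Schur subspace, and let $F(X)=\log\langle v|X^{\otimes t}|v\rangle$. Then $\mathcal LF\ge-\kappa(\lambda)/2$.*

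*Proof.* Let $w$ be the unit vector proportional to $(X^{1/2})^{\otimes t}v$. It lies in the same Schur subspace, and

$$F\big(X^{1/2}(I+uT_a)X^{1/2}\big)=F(X)+\log\langle w|(I+uT_a)^{\otimes t}|w\rangle.$$

The second derivative at zero is $\sum_{j\ne l}\langle w|T_a^{(j)}T_a^{(l)}|w\rangle-\operatorname{tr}(T_aG_1(w))^2$. Summing over $a$ and applying Fact 3.1,

$$2\mathcal LF(X)=\sum_{j\ne l}\langle w|\mathrm{SWAP}_{jl}|w\rangle-\|G_1(w)\|_F^2\ge-\kappa(\lambda).\qquad∎$$

Let $Z_s$ be standard Brownian motion on the Hermitian matrices. The diffusion with generator $\mathcal L$ is

$$dX_s=X_s^{1/2}\,dZ_s\,X_s^{1/2},\qquad X_0=I.\tag{3}$$

**Claim 6.2.** *Equation (3) has a unique solution for all $s\ge0$. With $V(X)=\operatorname{tr}X^2+\operatorname{tr}X^{-2}$, it satisfies $\mathbb EV(X_s)\le2de^{3ds}$.*

*Proof.* Expanding to second order in $u$ gives

$$\mathcal L\operatorname{tr}X^2=(\operatorname{tr}X)^2,\qquad \mathcal L\operatorname{tr}X^{-2}=(\operatorname{tr}X^{-1})^2+2d\operatorname{tr}X^{-2}.$$

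Hence $\mathcal LV\le3dV$, and $e^{-3ds}V(X_s)$ is a nonnegative local supermartingale. The coefficients of (3) are locally Lipschitz, and the sublevel sets of $V$ are compact in the positive definite cone. Stopping on leaving these sets rules out explosion, and Fatou's lemma gives the bound. ∎

From now on lab $j$ holds $t_j$ copies, with $n=\sum_jt_j$. The following is our mean value inequality.

**Lemma 6.3.** *Let $0<\gamma\le1$ and $\tau=\gamma^2/d$, and define the random state $\boldsymbol\sigma=X_\tau/\operatorname{tr}X_\tau$. Let $v=v_1\otimes\dots\otimes v_m$, where $v_j$ lies in the $\lambda^j$-Schur subspace of $(\mathbb C^d)^{\otimes t_j}$. For every state $\rho$ with $\|d\rho-I\|\le\gamma/2$,*

$$\langle v|\rho^{\otimes n}|v\rangle\le\exp\Big(11d^2+\frac\tau2\sum_j\kappa(\lambda^j)\Big)\,\mathbb E\langle v|\boldsymbol\sigma^{\otimes n}|v\rangle.$$

*Proof.* Assume $\|v\|=1$, and define

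$$F(X)=\log\langle v|X^{\otimes n}|v\rangle-n\log\operatorname{tr}X\le0.$$

The first term is a sum over labs, and $-\log\operatorname{tr}X$ is convex. So Lemma 6.1 gives $\mathcal LF\ge-\frac12\sum_j\kappa(\lambda^j)$. Write $d\rho=e^A$, so that $\|A\|\le\gamma$.

*Step 1: averaging around $\rho$.* For positive definite $a$, polar decomposition gives $aX_s^{1/2}=(aX_sa)^{1/2}U_s$ with $U_s$ unitary. By Lévy's characterization, $dZ'_s=U_s\,dZ_s\,U_s^\dagger$ defines a standard Brownian motion. Thus $aX_sa$ is a diffusion with generator $\mathcal L$, started at $a^2$.

The first derivatives of $F$ in the directions $X^{1/2}T_aX^{1/2}$ are bounded by $2n$, so the martingale term in Itô's formula has mean zero. Taking $a=e^{A/2}$ gives

$$\mathbb EF(e^{A/2}X_\tau e^{A/2})\ge\log\langle v|\rho^{\otimes n}|v\rangle-\frac\tau2\sum_j\kappa(\lambda^j).\tag{4}$$

*Step 2: moving the center to $I/d$.* Let $a_s=e^{sA/(2\tau)}$ and $Y_s=a_sX_sa_s$. Then $Y_0=I$, and $Y_\tau$ is the matrix in (4). The same polar decomposition, now with $a_s$, gives

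$$dY_s=Y_s^{1/2}(dZ'_s+b_s\,ds)Y_s^{1/2},\qquad b_s=\frac{Y_s^{-1/2}AY_s^{1/2}+Y_s^{1/2}AY_s^{-1/2}}{2\tau}.$$

Since $A$ commutes with $a_s$,

$$\tau^2\|b_s\|_F^2\le\operatorname{tr}(Y_s^{-1}AY_sA)=\operatorname{tr}(X_s^{-1}AX_sA)\le\gamma^2\|X_s^{-1}\|_F\|X_s\|_F\le\frac{\gamma^2}2V(X_s).$$

Girsanov's theorem and Claim 6.2, with $\tau\le1/d$, now give

$$\mathrm{KL}(Y_\tau\,\|\,X_\tau)\le\frac12\,\mathbb E\int_0^\tau\|b_s\|_F^2\,ds\le\frac{e^3\gamma^2d}{2\tau}\le11d^2.$$

To apply the theorem here, switch the drift off when $\int\|b_s\|_F^2ds$ reaches a fixed level. Then let the level tend to infinity and use lower semicontinuity of relative entropy.

Finally, the Donsker–Varadhan inequality gives $\mathbb EF(Y_\tau)\le11d^2+\log\mathbb Ee^{F(X_\tau)}$. Together with (4), this proves the lemma. ∎

## 7 Proof of lower bound

### 7.1 A strong converse for separable resources

For $0<\gamma\le1$ and $\epsilon>0$, let $\mathcal F(\gamma,\epsilon)$ be a maximal subset of $I/d+\frac\gamma{2d}B_\infty$ whose elements are more than $2\epsilon$ apart in trace norm. Balls of radius $2\epsilon$ around its elements cover this set. By Claim 3.4,

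$$|\mathcal F(\gamma,\epsilon)|\ge(c\gamma/\epsilon)^N.\tag{5}$$

**Lemma 7.1.** *Let $\rho$ be uniform in $\mathcal F(\gamma,\epsilon)$. Every separable protocol with a separable resource satisfies*

$$\Pr\big[\|\widehat\rho-\rho\|_1\le\epsilon\big]\le\Big(\frac{C\epsilon}\gamma\Big)^N\exp\Big(\frac{10\gamma^2}d\sum_jt_j\min\{\sqrt{t_j},d\}\Big).$$

*Proof.* Round the output to the nearest element of $\mathcal F=\mathcal F(\gamma,\epsilon)$. On success this returns $\rho$. Averaging over the separable resource, we obtain a separable POVM $\{M_\rho\}_{\rho\in\mathcal F}$ on the copies alone. The success probability is at most $|\mathcal F|^{-1}\sum_\rho\operatorname{tr}(M_\rho\rho^{\otimes n})$.

For $\boldsymbol\lambda=(\lambda^1,\dots,\lambda^m)$, let $\Pi_{\boldsymbol\lambda}=\bigotimes_j\Pi_{\lambda^j}$. These projectors commute with $\rho^{\otimes n}$. Each $\Pi_{\boldsymbol\lambda}M_\rho\Pi_{\boldsymbol\lambda}$ is a sum of operators $|v\rangle\langle v|$ with $v$ as in Lemma 6.3. Hence

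$$\operatorname{tr}(M_\rho\rho^{\otimes n})\le e^{11d^2}\,\mathbb E\sum_{\boldsymbol\lambda}e^{\frac\tau2\sum_j\kappa(\lambda^j)}\operatorname{tr}\big(\Pi_{\boldsymbol\lambda}M_\rho\Pi_{\boldsymbol\lambda}\boldsymbol\sigma^{\otimes n}\big).$$

The distribution of $\boldsymbol\sigma$ does not depend on $\rho$, and $\sum_\rho M_\rho=I$. Therefore

$$\sum_\rho\operatorname{tr}(M_\rho\rho^{\otimes n})\le e^{11d^2}\,\mathbb E_{\boldsymbol\sigma}\prod_j\mathbb E_{\lambda\sim\mathrm{SW}^{t_j}(\boldsymbol\sigma)}e^{\tau\kappa(\lambda)/2}.$$

Apply Lemma 3.3 and divide by (5). Since $d^2\le4N/3$, the factor $e^{11d^2}$ is absorbed into $C^N$. ∎

### 7.2 Completing the lower bound

**Theorem 7.2.** *Consider any separable protocol with $t$ copies per lab and a resource $\omega$ with $E_{\max}(\omega)\le E$. For every $\epsilon>0$ there is a state $\rho$ for which*

$$\Pr\big[\|\widehat\rho-\rho\|_1\le\epsilon\big]\le\min\left\{2^E\Big(\frac{C\epsilon}{\epsilon_t}\Big)^N,\ \Big(\frac{C\epsilon}{\epsilon_{\rm joint}}\Big)^N\right\}.$$

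*In particular, success probability $0.01$ on every state requires $\epsilon\ge c(\epsilon_{\rm joint}+2^{-E/N}\epsilon_t)$.*

*Proof.* Choose a separable state $\sigma$ with $\omega\preceq2^{E+1}\sigma$. Every event is at most $2^{E+1}$ times as likely with the resource $\omega$ as with $\sigma$. Apply Lemma 7.1 with $\gamma=\epsilon_t$. The exponent is at most $10\gamma^2n\sqrt t/d\le10d^2$, which gives the first bound after adjusting $C$.

For the second bound, merge all the labs, so that every resource is separable. Take $\gamma=\epsilon_{\rm joint}$. The exponent is at most $10\gamma^2n\le10d^2$. ∎

**Remark.** The choice of entanglement measure matters little. Suppose only that $\omega$ has relative entropy at most $E$ bits from a separable state, and that the protocol succeeds with probability at least $p$ on every state. Data processing on the success event gives $E\ge pN\log_2(c\epsilon_t/\epsilon)-1$.

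## 8 Counting entanglement lab by lab

In this section each of $n$ labs holds one copy, and the resource $\psi$ is pure.

### 8.1 A weakly entangled resource

We hide each lab's copy of the pointer position under much larger local noise.

**Theorem 8.1.** *For $\epsilon\le1/2$, there is a protocol with $n=O(d^2/\epsilon^2)$ and $H(\psi)=O(d^4\log(1/\epsilon))$ that has error at most $\epsilon$ with probability at least $0.9$. Each lab makes one fixed local measurement.*

*Proof.* Let $n=\lceil Kd^2/\epsilon^2\rceil$ for a large absolute constant $K$. Take $f$ from Theorem 4.1 at accuracy $d/\sqrt n$, so that $\eta=d/\sqrt n$. Put $\delta=1/(4C_0\sqrt d)$, and let $g$ be the square root of the density of $\delta\Gamma$. The resource is

$$\psi(\Theta,\theta_1,\dots,\theta_n)=f(\Theta)\prod_{j=1}^ng(\theta_j-\Theta).$$

Lab $j$ holds $\theta_j$, and lab 1 also holds $\Theta$. Each lab applies $e^{\mathrm i\theta_j}$ to its copy, controlled on $\theta_j$, and measures the momentum of each pointer it holds. Let $P$ be the sum of the $n+1$ outcomes.

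*Accuracy.* Use the coordinates $\Theta$ and $\xi_j=\theta_j-\Theta$. In these coordinates $\psi$ is a product and the total momentum is $-\mathrm i\nabla_\Theta$. So $P$ is distributed as in Algorithm 1 with noise $\delta\Gamma$.

By unitary invariance of the noise, $\rho_s-I/d=\beta_s(\rho-I/d)$ for a known scalar $\beta_s$. Evaluating at a pure state gives $|1-\beta_s|\le2\,\mathbb E\|\delta\Gamma\|\le1/2$. Let $\bar\beta=\int_0^1\beta_s\,ds\ge1/2$. By Theorem 4.1, the estimate $I/d+P/(n\bar\beta)$ has expected error at most $2C_1d/\sqrt n$. This is at most $\epsilon/20$ for large $K$, and Markov's inequality applies.

*Entropy.* For $j\ge2$, the state of lab $j$ is a mixture of the wavefunctions $g(\cdot-\Theta)$ with $\Theta\in\eta B_\infty$. Each is a coherent state of $N$ oscillators, with mean total occupation

$$\frac{\|\Theta\|_F^2}{4\delta^2}\le\frac{4C_0^2d^4}n=:N\nu,\qquad \nu=\Theta(\epsilon^2).$$

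The thermal state maximizes entropy under this constraint, and its entropy is at most $N\nu\log_2(e+e/\nu)$. Summing over $j\ge2$ gives $O(d^4\log(1/\epsilon))$. By purity and subadditivity, the entropy of lab 1 is at most this sum. ∎

### 8.2 The logarithm is necessary

**Theorem 8.2.** *For every $K\ge1$ there is a $d_0$ such that the following holds for $d\ge d_0$ and $\epsilon\le1/d$. Suppose a separable protocol with $n\le Kd^2/\epsilon^2$ has error at most $\epsilon$ with probability at least $2/3$ on every state. Then $H(\psi)\ge10^{-3}d^2\log_2(1/\epsilon)$.*

*Proof.* Suppose not. By adding idle labs, assume $n=\lceil Kd^2/\epsilon^2\rceil$.

Let $|0\rangle_j$ be a top eigenvector of the share of lab $j$, with eigenvalue $1-s_j$. The entropy of this share is at least the binary entropy of $\min\{s_j,1/2\}$, and so at least $\min\{s_j,\epsilon\}\log_2(1/\epsilon)$. Call lab $j$ *heavy* if $s_j>\epsilon$, and *light* otherwise. There are at most $d^2/\epsilon\le n/d$ heavy labs, and $\sum_{j\text{ light}}s_j\le10^{-3}d^2$.

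Decompose $\psi=\sum_U\psi_U$ orthogonally, where $U$ is the set of light labs whose shares are orthogonal to $|0\rangle$. Then $\sum_U|U|\,\|\psi_U\|^2\le10^{-3}d^2$. Let $\psi'$ be the sum of the terms with $|U|\le d^2/10$. By Markov's inequality, $\|\psi-\psi'\|\le0.1$.

Put $\gamma=\sqrt{d^3/n}\le1$. The average success probability on $\mathcal F(\gamma,\epsilon)$ is a quadratic form $q$ in the resource vector, with $0\le q(\cdot)\le\|\cdot\|^2$. Hence $q(\psi')\ge(\sqrt{2/3}-0.1)^2\ge1/2$.

Let $\mathcal R$ contain each light lab independently with probability $1/d$, and define

$$\psi^{\mathcal R}=\sum_{U\subseteq\mathcal R,\ |U|\le d^2/10}d^{|U|}\psi_U.$$

Then $\mathbb E\psi^{\mathcal R}=\psi'$ and $\|\psi^{\mathcal R}\|^2\le d^{d^2/5}$. After we merge $\mathcal R$ and the heavy labs into one lab, $\psi^{\mathcal R}$ is a product vector. The exponent in Lemma 7.1 is then at most

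$$\frac{10\gamma^2}d\Big(n+d\big(|\mathcal R|+n/d\big)\Big)=20d^2+10\gamma^2|\mathcal R|.$$

Also $\mathbb Ee^{10\gamma^2|\mathcal R|}\le\exp\big(\frac nd(e^{10\gamma^2}-1)\big)\le e^{Cd^2}$. By convexity of $q$,

$$\frac12\le\mathbb E\,q(\psi^{\mathcal R})\le d^{d^2/5}\Big(\frac{C\epsilon}\gamma\Big)^N\le\big(C\sqrt{2K}\,d^{\,4/15-1/2}\big)^N.$$

This is false for large $d$. ∎
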